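# A trichotomy for extreme Nash Fairness solutions of Bi-Objective Minimization Problems over finite constraint languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Baiou, Nguyen and Vo introduced $\rho$-Nash Fairness ($\rho$-NF) solutions for Bi-Objective Minimization. They computed the extreme ones by a sequence of weighted sums and asked how long this sequence can be. We classify all problems whose constraints come from a fixed finite set of relations on a finite domain. The two objectives are sums of positive costs on single variables, written in binary, and $\rho$ is a fixed positive rational. Exactly three cases occur. In the first, a linear number of weighted sums suffices and each takes polynomial time. In the second, weighted sums take polynomial time, but comparing the extreme value with a threshold is NP-complete. In the third, this comparison is $\Sigma_2^p$-complete. In the last two cases, the algorithm can need $2^{\Omega(\sqrt n)}$ iterations on $n$ variables, and the hardness extends to approximation within $2^{n^{1-\delta}}$ for every $\delta>0$. With two additive edge costs, the comparison is NP-complete for directed $s$–$t$ cuts and $\Sigma_2^p$-complete for the Travelling Salesman Problem.

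**KEYWORDS** Bi-Objective Optimization, Proportional Fairness, Weighted Sum Method, Constraint Satisfaction, Polynomial Hierarchy

## 1 | INTRODUCTION

A Bi-Objective Minimization (BOM) problem consists of a finite feasible set and two positive objectives $P$ and $Q$, such as the cost and the duration of a tour. Its Pareto set can be very large, so a decision-maker needs a rule that selects a solution. The usual rules minimize a weighted sum, order the objectives lexicographically, or bound one objective and minimize the other. For standard combinatorial problems, each can be carried out with polynomially many calls to an integer programming solver.

Nguyen, Baiou, Nguyen and Vo [15] proposed a rule based on proportional fairness. A solution is *$\rho$-NF* if no alternative makes $\rho$ times the relative change in $P$, plus the relative change in $Q$, negative. There may be many such solutions, and the *extreme* ones are those with the smallest $P$ or the smallest $Q$. The Newton-based algorithm of [15] finds them using weighted sums only. It stopped within 15 iterations in all the reported experiments, and an effective bound on the number of iterations was left open.

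We study this question, and the complexity of the rule itself, for every finite *constraint language*, that is, every finite list of allowed relations on a finite domain. The objectives are sums of positive costs on single variables, written in binary, and $\rho$ is a fixed positive rational. We prove that every language has one of the three types in Table 1.

**TABLE 1** The three types, for instances with $n$ variables

| Type | Example | One weighted sum | Worst-case iterations | Is there a $\rho$-NF solution with $P\le K$? | Is the $\rho$-NF solution unique? |
|---|---|---|---|---|---|
| I | permutation constraints | polynomial | $O(n)$ | polynomial | polynomial |
| II | precedence constraints | polynomial | $2^{\Omega(\sqrt n)}$ | NP-complete | coNP-complete |
| III | vertex cover | NP-hard | $2^{\Omega(\sqrt n)}$ | $\Sigma_2^p$-complete | $\Pi_2^p$-complete |

Outside type I, the extreme solution therefore lies one level higher in the polynomial hierarchy than the weighted sums that define it. We prove the same for the Travelling Salesman Problem (TSP) with two additive costs. Unless the hierarchy collapses, no polynomial-time algorithm finds an extreme tour, even with free calls to an integer programming solver. In contrast, *some* $\rho$-NF solution can always be found with polynomially many weighted sums.

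The closest earlier results are the following. The dichotomy for one weighted sum is due to Takhanov [21]; see also [10], [22]. Carstensen [3] showed that parametric minimum cuts can have exponentially many breakpoints. This alone does not bound the iterations from below, since one iteration can skip many breakpoints. Etessami et al. [4] showed that the least fixed point of a monotone function given by a circuit is NP-hard to compute in one dimension, although bisection finds some fixed point. Our monotone function must instead come from a linear optimization problem, which for type II is tractable. Grüne and Wulf [6] proved general second-level hardness results for bilevel and robust problems.

The fairness condition also appears in Nash rationing [13] and in the competitive division of chores [2]. Finding any competitive division among an unbounded number of agents was recently shown to be CLS-complete [11], [12]. Our results need only two objectives.

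The paper is organized as follows. Section 2 gives the definitions and states the classification. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats tours and cuts. The Appendix contains a known algorithm for weighted sums and shows that the type of a language is decidable.

## 2 | NASH FAIRNESS SOLUTIONS AND CONSTRAINT LANGUAGES

### 2.1 | Extreme solutions and weighted sums

Fix a rational $\rho>0$. Let $\mathcal X$ be a finite set and let $P,Q$ be positive functions on it. As in [15], solutions with the same pair $(P,Q)$ are counted once.

**Definition 1** A solution $x\in\mathcal X$ is *$\rho$-NF* if

$$G(x,x'):=\rho\,Q(x)\big(P(x')-P(x)\big)+P(x)\big(Q(x')-Q(x)\big)\ge0\quad\text{for all }x'\in\mathcal X.\tag{1}$$

It is *$P$-extreme* if no $\rho$-NF solution has a smaller value of $P$.

Exchanging the objectives and replacing $\rho$ by $1/\rho$ preserves this definition of fairness. All our results thus hold for $Q$-extreme solutions as well.

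For $\mu>0$, let $W(\mu)$ be the problem of minimizing $\mu P+Q$, and put $\mu(x)=\rho Q(x)/P(x)$. Condition (1) says that $x$ is optimal for $W(\mu(x))$. Hence $\rho$-NF solutions are Pareto-optimal, and adding or deleting dominated solutions does not change them. In this notation, the algorithm of [15] reads as follows.

**Algorithm 1**

1. Let $x_0$ minimize $P$, and set $i=0$.
2. Let $x_{i+1}$ be optimal for $W(\mu(x_i))$.
3. If $G(x_i,x_{i+1})=0$, return $x_i$. Otherwise increase $i$ and go to step 2.

**Lemma 1** ([15, Lemmas 6–8 and Theorem 9])

*(a) If $\mu>\mu'$ and $x,x'$ are optimal for $W(\mu),W(\mu')$, then $P(x)\le P(x')$ and $Q(x)\ge Q(x')$.*

*(b) If $\mathcal X\neq\emptyset$, Algorithm 1 returns the $P$-extreme solution $x_N$ for some $N$, and $\mu(x_0)>\dots>\mu(x_N)$.*

If any $\rho$-NF solution is acceptable, standard bisection is enough.

**Proposition 2** *If $P$ and $Q$ take integer values in $[1,H]$, where $H\geq2$, then a $\rho$-NF solution can be found with $O(\log H)$ weighted sums.*

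**Proof** For each $\mu$, fix an optimal solution $x$ of $W(\mu)$ and put $\phi(\mu)=\mu(x)$. By Lemma 1(a), $\phi$ is nondecreasing. Its values lie in $[\rho/H,\rho H]$, and distinct values differ by at least $\rho/H^2$.

Bisect this interval, keeping endpoints $l,h$ with $\phi(l)\ge l$ and $\phi(h)\le h$, until $h-l<\rho/H^2$. Then $\phi$ maps $[l,h]$ into itself and has a single value $\mu^*$ there. So $\phi(\mu^*)=\mu^*$, and the solution of $W(\mu^*)$ is $\rho$-NF. □

### 2.2 | The three types of languages

A *constraint language* $\Gamma$ is a finite set of nonempty relations on a finite domain $D$. A *$\Gamma$-system* has variables $x_1,\dots,x_n$ with values in $D$ and constraints $(x_{i_1},\dots,x_{i_r})\in R$ with $R\in\Gamma$. A function is *separable* if it has the form $\sum_ic_i(x_i)$ with rational values.

An *instance over $\Gamma$* is a $\Gamma$-system with two separable objectives, all of whose costs $c_i(a)$ are positive integers written in binary. We consider two questions.

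- THRESHOLD: given an instance and an integer $K$, is there a $\rho$-NF solution with $P\le K$?
- UNIQUENESS: does the instance have exactly one $\rho$-NF solution?

The classification depends on the relations that occur as sets of optimal solutions.

**Definition 2** A nonempty relation is *definable* if it is the projection, onto some of the variables, of the set of minimizers of a separable function over the solutions of a $\Gamma$-system.

**Definition 3** The language $\Gamma$ has *type III* if, for some two elements of $D$ named $0$ and $1$, the relation
$$\mathrm{ONE}=\{(1,0,0),(0,1,0),(0,0,1)\}$$
is definable. It has *type II* if it does not have type III but, for some two elements, the implication
$$\mathrm{IMP}=\{(0,0),(0,1),(1,1)\}$$
is definable. Otherwise it has *type I*.

For example, the vertex cover constraint $x\vee y$ has type III, because a minimum cover of a triangle omits exactly one vertex. Precedence constraints $x\le y$ on $\{0,\dots,d\}$, $d\ge1$, have type II: their optimal sets are closed under coordinatewise minimum, and ONE is not. Constraints $y=\pi(x)$, with $\pi$ a permutation, have type I. Their optimal sets are products of sets in which any coordinate determines the others, and neither IMP nor ONE has this form.

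We can now state the main result.

**Theorem 3** *Fix a constraint language $\Gamma$, a rational $\rho>0$ and a real $\delta>0$.*

*(a) If $\Gamma$ has type I, Algorithm 1 performs at most $2n|D|+1$ iterations and runs in polynomial time. THRESHOLD and UNIQUENESS are solvable in polynomial time.*

*(b) If $\Gamma$ has type II, weighted sums and some $\rho$-NF solution can be computed in polynomial time. THRESHOLD is NP-complete and UNIQUENESS is coNP-complete.*

*(c) If $\Gamma$ has type III, THRESHOLD is $\Sigma_2^p$-complete and UNIQUENESS is $\Pi_2^p$-complete.*

*(d) Approximating the value $P$ of the $P$-extreme solution within a factor $2^{n^{1-\delta}}$ is NP-hard for type II and $\Sigma_2^p$-hard for type III.*

*(e) For types II and III, there are arbitrarily large instances with a unique $\rho$-NF solution on which Algorithm 1 performs $2^{\Omega(\sqrt n)}$ iterations.*

## 3 | UPPER BOUNDS FOR EXTREME $\rho$-NF SOLUTIONS

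### 3.1 | Structure of definable relations

**Lemma 4** *The relations of $\Gamma$ and the nonempty subsets of $D$ are definable. Definability is preserved by projection, by nonempty conjunction, and by taking the minimizers of a separable function.*

*Moreover, given a conjunction of relations from a fixed finite list of definable relations, one can build in polynomial time a $\Gamma$-system of linear size and an integer-valued separable function $\Pi$ with the following property. The function $\Pi$ is nonnegative on the solutions of the system, and the solutions with $\Pi=0$ project onto the solutions of the conjunction.*

**Proof** The first sentence and the case of projections are immediate.

For a conjunction, take a copy of the defining system of each conjunct, with new auxiliary variables. Scale each defining cost to be integral and subtract its minimum. Let $\Pi$ be the sum of these costs. It vanishes exactly when every copy is optimal.

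Finally, if a cost $C$ defines $R$, then $MC+C'$ defines the minimizers of $C'$ on $R$ when $M$ is large enough. □

In particular, we may restrict any coordinate to a subset of $D$, provided the result is nonempty.

A relation $R$ is *2-decomposable* if it contains every tuple whose projections onto at most two coordinates all belong to the corresponding projections of $R$. A binary relation $R$ is *rectangular* if $(a,c),(a,d),(b,d)\in R$ implies $(b,c)\in R$.

**Lemma 5** *If $\Gamma$ does not have type III, every definable relation is 2-decomposable. If $\Gamma$ has type I, every definable binary relation is also rectangular.*

**Proof** Suppose that a tuple $a$ shows that a definable relation $R$ is not 2-decomposable. Project onto a minimal set of coordinates on which $a$ is not in the projection of $R$. This set has at least three coordinates. For each of its coordinates $i$, the projection contains a tuple that differs from $a$ only at $i$, where it has a value $b_i$.

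Restrict three coordinates $i=1,2,3$ to $\{a_i,b_i\}$ and fix the others as in $a$. Minimizing the number of coordinates that differ from $a$ defines
$$R'=\{(b_1,a_2,a_3),(a_1,b_2,a_3),(a_1,a_2,b_3)\}.$$
Fixing one coordinate of $R'$ as in $a$ defines $N_{ij}=\{(a_i,b_j),(b_i,a_j)\}$ on the other two. The composition of $N_{13}$ and $N_{32}$ is $\{(a_1,a_2),(b_1,b_2)\}$. Likewise, $\{(a_1,a_3),(b_1,b_3)\}$ is definable. These two bijections turn $R'$ into ONE on $\{a_1,b_1\}$, so $\Gamma$ has type III.

Now let a definable binary relation contain $(a,c),(a,d),(b,d)$ but not $(b,c)$. Restrict it to $\{a,b\}\times\{c,d\}$. Charging one unit for $a$ in the first coordinate and one for $d$ in the second defines the bijection $\{(a,c),(b,d)\}$. This bijection turns the restricted relation into IMP on $\{a,b\}$, so $\Gamma$ does not have type I. □

The next statement is the tractable side of the known dichotomy [21], [22]. Appendix 1 derives it from Lemma 5.

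**Lemma 6** *If $\Gamma$ does not have type III, one can decide feasibility and minimize any separable function over a $\Gamma$-system in polynomial time.*

### 3.2 | Number of iterations for type I

We now show that feasible sets of type I are built by unions and products in which each variable–value pair is used once. This follows Gurvich's description of read-once functions [7]. The resulting vertex count is the usual one for monotone formulas; see [8].

**Lemma 7** *Let $\Gamma$ have type I, let $R\subseteq D^n$ be definable, and let $P,Q$ be separable. The convex hull of $\{(P(x),Q(x)):x\in R\}$ has at most $n|D|$ vertices.*

**Proof** Call $(i,a)$ a *literal* if some tuple of $R$ has value $a$ at coordinate $i$. Join two distinct literals if a tuple contains both. We first show that this graph has no induced path $\ell_1\ell_2\ell_3\ell_4$.

Suppose that it has one. Choose tuples $s,t,s'\in R$ containing $\{\ell_1,\ell_2\}$, $\{\ell_2,\ell_3\}$ and $\{\ell_3,\ell_4\}$, respectively. Let $i\ne j$ be the coordinates of $\ell_2$ and $\ell_3$. Let $R'$ be obtained from $R$ by restricting each coordinate $h$ to $\{s_h,t_h,s'_h\}$. Its projection onto $(i,j)$ contains
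$$(t_i,s_j),\qquad(t_i,t_j),\qquad(s'_i,t_j).$$
By rectangularity, some $q\in R'$ has $q_i=s'_i$ and $q_j=s_j$.

We claim that $q$ contains $\ell_1=(h,s_h)$. This is clear if $h=j$. Otherwise, suppose that $q_h\in\{t_h,s'_h\}$. The projection of $R$ onto $(h,j)$ then contains $(q_h,t_j)$, $(q_h,s_j)$ and $(s_h,s_j)$. It therefore contains $(s_h,t_j)$, which makes $\ell_1$ adjacent to $\ell_3$. This proves the claim. By symmetry, $q$ also contains $\ell_4$. Hence $\ell_1$ is adjacent to $\ell_4$, a contradiction.

We now prove by induction that the number of vertices is at most the number of literals. The case of one literal is trivial. By Seinsche's theorem [18], a graph with at least two vertices and no induced four-vertex path is disconnected or has a disconnected complement.

If the graph is disconnected, split the literals into two nonempty parts with no edge between them. Each tuple lies within one part. So $R$ is the union of two definable relations with disjoint sets of literals, and its polygon is the convex hull of their two polygons.

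If the complement is disconnected, split the literals into two nonempty parts that are completely joined. Literals of the same coordinate lie in the same part. By 2-decomposability, $R$ is the product of its projections onto the two resulting sets of coordinates. Its polygon is the Minkowski sum of their polygons.

In the plane, the number of vertices is subadditive under both operations. □

**Proof of Theorem 3(a)** Let Algorithm 1 return $x_N$. By Lemma 1(b), $x_1,\dots,x_N$ give distinct points of the polygon and are optimal for distinct weights. A point in the relative interior of an edge is optimal for only one weight, which is determined by the edge. So each vertex and each open edge contains at most one of these points. Lemma 7 gives $N\le2n|D|$.

Each iteration takes polynomial time by Lemma 6, which settles THRESHOLD. Since $\rho$-NF solutions are Pareto-optimal, a feasible instance has exactly one if and only if its two extreme solutions coincide. □

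**Proof of the upper bounds in Theorem 3(b) and (c)** For type II, Lemma 6 solves weighted sums, and Proposition 2 finds a $\rho$-NF solution. One weighted sum also tests (1). For any language, testing (1) is in coNP.

For THRESHOLD, guess a solution and test it. For the complement of UNIQUENESS, either verify infeasibility or guess two $\rho$-NF solutions with different values. This gives membership in NP for type II and in $\Sigma_2^p$ for type III. □

## 4 | LOWER BOUNDS FOR EXTREME $\rho$-NF SOLUTIONS

We build instances whose $\rho$-NF solutions are the strings accepted by a given test, together with one distant solution. A rejected string is beaten in (1) by a solution that exhibits the reason for rejection. That solution is in turn beaten by the next string in counting order.

For type II, only implications are available. They cannot force one variable to be the complement of another, so the objectives must do this without creating further $\rho$-NF solutions. The use of rapidly growing weights to place binary strings near a parabola goes back at least to Matsui [14].

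### 4.1 | A binary counter

Let $k\ge2$ and $m\ge1$. Put $B=16m^2$ and
$$a_j=B^{j^2}\ (j\ge0),\qquad S_j=\sum_{1\le i<j}a_i,\qquad\theta_1=\tfrac12,\qquad\theta_j=a_{j-1}+\tfrac12a_{j-2}\ (j\ge2).$$
For all $j\ge1$,
$$S_j+m\le a_j/8\qquad\text{and}\qquad\theta_j\le a_j/8.\tag{2}$$
This is clear for $j=1$. For $j\ge2$, induction shows that both left-hand sides are at most $2a_{j-1}\le a_j/8$.

For $b\in\{0,1\}^k$, let $A(b)=\sum_{j=1}^ka_jb_j$. Call $b$ *sparse* if it has no two consecutive ones. For sparse $b$,
$$\sum_{1\le i<j}a_ib_i\le\theta_j-\tfrac12\qquad(1\le j\le k+1).\tag{3}$$
This is immediate for $j\le2$. For $j\ge3$, the sum is at most $a_{j-1}+S_{j-2}\le a_{j-1}+a_{j-2}/8$.

A *state* is a triple $s=(u,w,r)$ with $u,w\in\{0,1\}^k$ and $r\in\{0,\dots,m\}$. The strings $u,w$ are two copies of the counter, and $r$ counts reasons for rejection. With $U=A(u)$ and $V=A(w)$, define
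$$X(s)=\frac{U+V}2+r,\qquad Y(s)=\sum_{i\ne j}a_ia_ju_iw_j+\sum_ja_j\theta_j(u_j+w_j)+r(2V-1).\tag{4}$$
The leading term of $G$ will be a positive multiple of
$$\Delta(s,s')=Y(s')-Y(s)-2X(s)\big(X(s')-X(s)\big).$$

**Lemma 8** *Let $s=(b,b,0)$ and $s'=(u,w,r)$. If $u=w=b$, then $\Delta(s,s')=-r$. If $(u,w)\ne(b,b)$ and $b$ is sparse, then $\Delta(s,s')>0$.*

**Proof** Put $d=u-b$ and $e=w-b$. We have
$$\sum_{i\ne j}a_ia_j(u_iw_j-b_ib_j)=\sum_{i\ne j}a_ia_jd_ie_j+\sum_ja_j(d_j+e_j)\big(A(b)-a_jb_j\big).$$
Since $X(s)=A(b)$, it follows that
$$\begin{aligned}\Delta(s,s')={}&\sum_ja_jd_j\Big(\theta_j-a_jb_j+\sum_{i<j}a_ie_i\Big)\\&+\sum_ja_je_j\Big(\theta_j-a_jb_j+\sum_{i<j}a_id_i+2r\Big)-r.\end{aligned}\tag{5}$$
This proves the first statement.

Let $b$ be sparse. If $b_j=0$, then $d_j,e_j\ge0$, and both brackets of index $j$ are at least $1/2$ by (3). If $b_j=1$, then $d_j,e_j\le0$, and both brackets are at most $\theta_j-a_j+S_j+2m\le-1/2$ by (2). Every nonzero $d_j$ or $e_j$ therefore contributes at least $B/2>r$ to (5). □

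**Lemma 9** *Let $s=(u,w,r)$. Suppose that $u\ne w$, or that $u=w\ne(1,\dots,1)$ and $r\ge1$. Then some state $s'=(u',w',0)$ satisfies $\Delta(s,s')<0$.*

**Proof** First let $u\ne w$, and let $j$ be the largest index where they differ. The string with a one at $j$ has the larger value of $A$, and $|U-V|\le a_j+S_j$. Obtain $s'$ by setting both $u_j$ and $w_j$ to $1$, and $r$ to $0$. From (4),
$$\Delta(s,s')=a_j\Big(\frac{|U-V|}2-r-a_j+\theta_j\Big)+r(U-V+2r+1).$$
Using (2), we get
$$\Delta(s,s')\le a_j\Big(-\frac{a_j}2+\frac{S_j}2+\theta_j\Big)+r(S_j+2r+1)\le-\frac{a_j^2}4+\frac{3a_j^2}{64}<0.$$

Now let $u=w=b$ and $r\ge1$, and let $j$ be the smallest index with $b_j=0$. Obtain $b'$ by setting bit $j$ to $1$ and all lower bits to $0$. Put $s'=(b',b',0)$. With $c_i=a_i^2-2a_i\theta_i$, we have
$$Y(s)=A(b)^2-\sum_ic_ib_i+r(2A(b)-1),\qquad A(b')=A(b)+a_j-S_j.$$
Expanding and using $\sum_{i<j}c_i\le S_j^2$ gives
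$$\begin{aligned}\Delta(s,s')&=-2a_j(S_j+r-\theta_j)+S_j^2+\sum_{i<j}c_i+2rS_j+2r^2+r\\&\le-2a_j(S_j+r-\theta_j)+3(S_j+m)^2.\end{aligned}$$
For $j=1$, this is at most $-B+3m^2<0$. For $j\ge2$, we have $S_j+r\ge a_{j-1}+a_{j-2}$, where the case $j=2$ uses $r\ge1=a_0$. Hence
$$\Delta(s,s')\le-a_ja_{j-2}+12a_{j-1}^2=(12-B^2)a_{j-1}^2<0.\qquad\square$$

### 4.2 | Instances with prescribed $\rho$-NF solutions

**Definition 4** Consider clauses of at most three literals on Boolean variables $u,v\in\{0,1\}^k$, $z\in\{0,1\}^m$ and possibly others. The clauses *accept* $b\in\{0,1\}^k$ if all their solutions with $u=b$ and $v=\mathbf 1-b$ have $z=0$. They form a *filter* if every accepted string is sparse and every pair $(u,v)$ extends to a solution with $z=0$.

Put $\alpha=1+1/(2\rho)$ and $\kappa=\rho(\rho+1)/2$. We use rational costs below. Multiplying both objectives by a common denominator changes neither the $\rho$-NF solutions nor Algorithm 1.

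**Proposition 10** *Given a filter and an integer $g\ge1$, one can build a Boolean instance with positive costs, in time polynomial in $g$ and the size of the filter. Its constraints are those of the filter and $O(k^2+km)$ implications. Its $\rho$-NF solutions are exactly the following, all distinct:*

- *one solution with $P\le2$ for each accepted string;*
- *one further solution, with $P\ge\alpha^g$.*

**Proof** *Construction.* Associate with a solution the state $(u,\mathbf 1-v,\sum_cz_c)$. We linearize $Y$ as in the selection problem [16]. Add variables $y_{ij}$ for $i\ne j$ and $y'_{cj}$, with
$$y_{ij}\le u_i,\qquad y_{ij}\le v_j,\qquad y'_{cj}\le z_c,\qquad y'_{cj}\le v_j.$$
In (4), replace $u_iw_j$ by $u_i-y_{ij}$ and $z_cw_j$ by $z_c-y'_{cj}$. Now $X$ and $Y$ are affine. The replaced products have positive coefficients, so $Y$ is at least its value in (4). Equality holds exactly when all the new variables are as large as possible.

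Add unconstrained Boolean variables $t_1,\dots,t_g$, and define
$$P=1+\varepsilon X+\sum_{l=1}^g\frac{\alpha^{l-1}}{2\rho}\,t_l,\qquad Q=1-\rho\varepsilon X+\kappa\varepsilon^2Y-\sum_{l=1}^gq_lt_l,\tag{6}$$
where
$$q_1=\tfrac12\big(1-(\rho+1)\varepsilon\theta_{k+1}\big),\qquad q_l=6\cdot4^{-l}\quad(l\ge2).$$

Each inequality below concerns a polynomial in $\varepsilon$ of bounded degree, whose rational coefficients have polynomially bounded encoding length. We take $\varepsilon=2^{-L}$ with $L$ a sufficiently large polynomial. Every such nonzero polynomial then has the sign of its lowest-order term. The notation $O(\varepsilon^i)$ stands for terms of order at least $i$.

We can write $Q=2\cdot4^{-g}+\sum_lq_l(1-t_l)+O(\varepsilon)$. Spreading the constants $1$ in $P$ and $2\cdot4^{-g}$ in $Q$ evenly over the variables makes all costs positive. A solution in which $Y$ exceeds (4) is dominated, so we ignore such solutions.

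Let $x,x'$ be solutions, with unprimed and primed values respectively. Substituting (6) into (1) gives
$$G(x,x')=\rho\varepsilon(Q-P)(X'-X)+\kappa\varepsilon^2P(Y'-Y)+\sum_{l=1}^g\gamma_l(t'_l-t_l),\tag{7}$$
where $\gamma_l=\frac12\alpha^{l-1}Q-q_lP$. The sequence $(\gamma_l)_{l\ge1}$ is strictly increasing. If $x$ is $\rho$-NF, then $\gamma_l\le0$ when $t_l=1$, and $\gamma_l\ge0$ when $t_l=0$. So we need only consider vectors $t$ consisting of $h$ ones followed by zeros.

*Case $h\ge1$.* Here $P=\alpha^h+O(\varepsilon)$ and $Q=2\cdot4^{-h}+O(\varepsilon)$. Therefore
$$\gamma_{h+1}=-\tfrac12\alpha^h4^{-h}+O(\varepsilon)<0.$$
If $h<g$, the solution is not $\rho$-NF. If $h=g$, then $\gamma_1,\dots,\gamma_g$ are negative, and $Q-P$ has a negative constant term. By (7), $x$ is then $\rho$-NF exactly when it maximizes $X$ and, subject to that, minimizes $Y$. This gives one pair $(P,Q)$, with $P\ge\alpha^g$.

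*Case $h=0$.* Here $Q-P=-(\rho+1)\varepsilon X+O(\varepsilon^2)$. If $s,s'$ are the states of $x,x'$, the first two terms of (7) add up to
$$\kappa\varepsilon^2\Delta(s,s')+O(\varepsilon^3),\tag{8}$$
and they vanish when $s'=s$. Moreover,
$$\gamma_1=\tfrac12(\rho+1)\varepsilon(\theta_{k+1}-X)+O(\varepsilon^2),\qquad\gamma_l>0\quad(l\ge2).\tag{9}$$

Every state with $r=0$ is feasible. Hence Lemma 9 and (8) exclude all the states covered by that lemma. If $u=w=(1,\dots,1)$, then $X>\theta_{k+1}$, and (9) excludes $x$. Only the states $(b,b,0)$ remain.

If $b$ is not accepted, some state $(b,b,r)$ with $r\ge1$ is feasible, and Lemma 8 excludes $x$. If $b$ is accepted, it is sparse and no such state is feasible. Lemma 8 then makes (8) positive for every other feasible state. Also $\gamma_1>0$ by (3). So $x$ is $\rho$-NF, with $P=1+\varepsilon A(b)\le2$. These values of $P$ are distinct and smaller than $\alpha^g$. □

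We next express these instances in an arbitrary language of type II or III.

**Lemma 11** *Suppose that $\Gamma$ has type III, or that $\Gamma$ has type II and the filter consists of implications. Then the instance of Proposition 10 can be realized over $\Gamma$ in polynomial time, with the same Pareto-optimal pairs and the same pairs minimizing $P$. The number of variables is $g+O(k^2+km+\sigma)$, where $\sigma$ is the size of the filter.*

**Proof** For type III, every clause of at most three literals is definable, as in [17]. Indeed, $\mathrm{ONE}(x,\bar x,0)$ defines negation, and $x\vee y\vee z$ is the projection of
$$\mathrm{ONE}(\bar x,a,b)\wedge\mathrm{ONE}(y,b,c)\wedge\mathrm{ONE}(\bar z,c,d).$$

In either case, apply Lemma 4 to the Boolean constraints, including the restriction to $\{0,1\}$ of every variable other than the $t_l$. This gives a $\Gamma$-system and a function $\Pi$. Leave the $t_l$ unconstrained. Evaluate (6) by reading every element of $D$ other than $1$ as $0$.

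Let $M$ bound $|X|$ on all assignments, and take an integer $C>2(1+\rho)M$. Add $\varepsilon C\Pi$ to both objectives, choosing $\varepsilon$ after $C$ and $\Pi$. The costs remain positive. A solution with $\Pi\ge1$ is strictly worse in both objectives than any solution with $\Pi=0$ and the same $t$. The solutions with $\Pi=0$ give exactly the objective pairs of the Boolean instance. □

### 4.3 | Hardness and number of iterations

**Proof of the lower bounds in Theorem 3(b) and (c), and of (d)** We encode $\xi\in\{0,1\}^\ell$ as the sparse string $b=(\xi_1,0,\xi_2,0,\dots,\xi_\ell,0)$ of length $k=2\ell$. Both filters below contain the implications $z_i\le u_{2i}$ for $1\le i\le\ell$. These reject every string that is not of this form.

For type II, let $\varphi(\xi)$ be a 3-CNF formula. For each clause $c$, add a new variable $z_c$. Impose $z_c\le v_{2i-1}$ if $\xi_i$ occurs in $c$, and $z_c\le u_{2i-1}$ if $\neg\xi_i$ occurs in $c$. When $u=b$ and $v=\mathbf 1-b$, the variable $z_c$ can equal $1$ exactly when $\xi$ violates $c$. So the accepted strings encode the satisfying assignments of $\varphi$.

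For type III, let $\varphi(\xi,\eta)$ be a 3-CNF formula. Deciding $\exists\xi\,\forall\eta\,\neg\varphi(\xi,\eta)$ is $\Sigma_2^p$-complete [20]. Add the variables $\eta$ and a variable $z_{\ell+1}$. For each clause $c$, impose $\neg z_{\ell+1}\vee c$, with $u_{2i-1}$ in place of $\xi_i$. Split each four-literal clause into two clauses using a new variable. The accepted strings encode those $\xi$ for which no $\eta$ satisfies $\varphi$.

In both cases, apply Proposition 10 and Lemma 11 with $\alpha^g>2$. A yes-instance gives at least two $\rho$-NF solutions, and the $P$-extreme one has $P\le2$. A no-instance gives exactly one, with $P\ge\alpha^g$. This proves the hardness of THRESHOLD and UNIQUENESS.

For (d), choose $g$ at least as large as the number of other variables. Then $n\le2g$, and the gap $\alpha^g/2$ exceeds $2^{n^{1-\delta}}$ for all large $g$. □

**Proof of Theorem 3(e)** Take $m=g=1$ and the filter with no clauses. It accepts no string. The resulting instance has $n=\Theta(k^2)$ variables and a unique $\rho$-NF solution, in which $t_1=1$.

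For sparse $b$, let $x_b$ be the solution with state $(b,b,0)$ and $t_1=0$. By Lemma 8, (8) and (9), the only optimal pair of $W(\mu(x_b))$ comes from the state $(b,b,1)$ with $t_1=0$. It has $P=1+\varepsilon(A(b)+1)$.

Let $x_i$ be an iterate with $t_1=0$ and $X<A(b)$. From (6),
$$Q(x_i)P(x_b)-Q(x_b)P(x_i)=(\rho+1)\varepsilon\big(A(b)-X\big)+O(\varepsilon^2)>0,$$
so $\mu(x_i)>\mu(x_b)$. Lemma 1(a) gives $P(x_{i+1})\le1+\varepsilon(A(b)+1)$. Thus $x_{i+1}$ has $t_1=0$ and $X\le A(b)+1$.

List the values of $A$ on sparse strings as $0=A_0<A_1<\dots<A_N$. They are multiples of $B$, and $N+1\ge2^{k/2}$. The solution $x_0$ has $t_1=0$ and $X=0$. By induction, $x_i$ has $t_1=0$ and $X<A_{i+1}$ for every $i<N$. None of these solutions is $\rho$-NF, so the algorithm performs at least $N=2^{\Omega(\sqrt n)}$ iterations. □

## 5 | APPLICATIONS TO NETWORK PROBLEMS

In this section, each edge or arc has two positive integer costs written in binary, and both objectives are sums of these costs. The number of vertices is $n$, and $\rho$ and $\delta$ are fixed as before.

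### 5.1 | Bi-Objective Travelling Salesman Problem

**Theorem 12** *For the symmetric TSP with two additive costs, THRESHOLD is $\Sigma_2^p$-complete and UNIQUENESS is $\Pi_2^p$-complete. Approximating the $P$-extreme value within $2^{n^{1-\delta}}$ is $\Sigma_2^p$-hard.*

**Proof** Membership follows as in Section 3. For hardness, take the Boolean instance that Proposition 10 builds from the second filter of Section 4.3, scaled to integer costs.

Apply the textbook reduction from 3-SAT to Hamiltonicity [19, Section 7.5] to its constraints, closing the path to a cycle. This gives an undirected graph $H$ with two designated edges $e_{x,0},e_{x,1}$ for each variable $x$. Every Hamiltonian cycle uses exactly one edge of each pair, and the assignments obtained in this way are exactly the satisfying ones. The number of vertices is at most a constant times the product of the numbers of variables and clauses.

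Give $e_{x,a}$ the two costs of assigning $a$ to $x$, multiplied by $n$. Give all other edges of $H$ cost zero. To make the costs positive, add $1$ to every edge and subtract $n$ from both designated edges of one variable. This does not change the value of any Hamiltonian cycle of $H$. Finally, give the edges outside $H$ costs so large that every tour using one is dominated.

Up to scaling, the Pareto-optimal pairs are those of the Boolean instance. This proves both completeness statements. The number of clauses does not depend on $g$, so $n$ is at most $g$ times a polynomial in the size of $\varphi$. Taking $g$ to be a sufficiently large power of that size gives $\alpha^g/2>2^{n^{1-\delta}}$. □

**Corollary 13** *Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle computes the $P$-extreme solution for the TSP with two additive costs, or for any language of type III.*

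**Proof** Such an algorithm would decide THRESHOLD, giving $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$. □

### 5.2 | Bi-Objective Minimum Cut Problem

**Theorem 14** *For directed $s$–$t$ cuts with two additive costs, some $\rho$-NF cut can be found in polynomial time. THRESHOLD is NP-complete and UNIQUENESS is coNP-complete. Approximating the $P$-extreme value within $2^{n^{1-\delta}}$ is NP-hard.*

**Proof** Each weighted sum is a minimum cut problem. Together with Proposition 2, this gives the upper bounds.

For hardness, take the Boolean instance built from the first filter of Section 4.3. All its constraints are implications. Create a vertex for each variable $x$, and interpret $x=1$ as lying on the side of $s$. Give the arc $(x,t)$ the costs of $x=1$, and the arc $(s,x)$ the costs of $x=0$. For each implication $x\le y$, add an arc $(x,y)$ whose two costs exceed all objective values of the Boolean instance.

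Cuts that violate an implication are dominated. The others have exactly the objective pairs of the Boolean instance, so the argument of Section 4.3 applies. □

## 6 | CONCLUSION

For two separable objectives over a finite constraint language, the Newton-based algorithm of [15] either needs only linearly many iterations or can need $2^{\Omega(\sqrt n)}$. The first case is also the only one in which extreme $\rho$-NF solutions can be computed in polynomial time, unless $\mathrm P=\mathrm{NP}$. In the other cases, selecting the extreme solution raises the complexity by one level of the polynomial hierarchy.

The lower bounds use exponentially large costs. This is necessary, since polynomially bounded integer objectives allow only polynomially many iterations. The classification does not cover the max–min objective of the balanced TSP, for which [15] proves a polynomial iteration bound. It also does not settle shortest paths or assignments, which are not given by a fixed language with unrestricted use of its constraints. Shortest paths have $n^{\Theta(\log n)}$ parametric breakpoints in the worst case (see [5]), so a classification that includes them would need further types.

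## References

[1] K. A. Baker and A. F. Pixley, *Polynomial interpolation and the Chinese remainder theorem for algebraic systems*, Math. Z. **143** (1975), 165–174.

[2] A. Bogomolnaia, H. Moulin, F. Sandomirskiy, and E. Yanovskaya, *Competitive division of a mixed manna*, Econometrica **85** (2017), 1847–1871.

[3] P. J. Carstensen, *Complexity of some parametric integer and network programming problems*, Math. Program. **26** (1983), 64–75.

[4] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis, *Tarski's theorem, supermodular games, and the complexity of equilibria*, Proc. ITCS (2020).

[5] K. Gajjar and J. Radhakrishnan, *Parametric shortest paths in planar graphs*, Proc. FOCS (2019), arXiv:1811.05115.

[6] C. Grüne and L. Wulf, *Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization*, arXiv:2311.10540.

[7] V. A. Gurvich, *On repetition-free Boolean functions*, Uspekhi Mat. Nauk **32** (1977), 183–184.

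[8] P. Hrubeš and A. Yehudayoff, *Shadows of Newton polytopes*, Proc. CCC (2021).

[9] P. Jeavons, D. Cohen, and M. C. Cooper, *Constraints, consistency and closure*, Artif. Intell. **101** (1998), 251–265.

[10] V. Kolmogorov and S. Živný, *The complexity of conservative valued CSPs*, J. ACM **60** (2013).

[11] C. Kroer, R. Mehta, and T. Nan, *The complexity of computing a competitive equilibrium in Fisher markets with chores*, arXiv:2611.11556 (2026).

[12] Q. Liu, S. Ma, Y. Tao, M. Yang, and W. Zheng, *Competitive equilibrium for linear chores is CLS-complete*, arXiv:2611.06589 (2026).

[13] M. Mariotti and A. Villar, *The Nash rationing problem*, Int. J. Game Theory **33** (2005), 367–377.

[14] T. Matsui, *NP-hardness of linear multiplicative programming and related problems*, J. Global Optim. **9** (1996), 113–119.

[15] M. H. Nguyen, M. Baiou, V. H. Nguyen, and T. Q. T. Vo, *Generalized Nash Fairness solutions for Bi-Objective Minimization Problems*, Networks, doi:10.1002/net.22182. Statement numbers refer to hal-03890300v3.

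[16] J.-C. Picard, *Maximal closure of a graph and applications to combinatorial problems*, Manage. Sci. **22** (1976), 1268–1272.

[17] T. J. Schaefer, *The complexity of satisfiability problems*, Proc. STOC (1978), 216–226.

[18] D. Seinsche, *On a property of the class of n-colorable graphs*, J. Combin. Theory Ser. B **16** (1974), 191–193.

[19] M. Sipser, *Introduction to the Theory of Computation*, 3rd ed., Cengage (2013).

[20] L. J. Stockmeyer, *The polynomial-time hierarchy*, Theoret. Comput. Sci. **3** (1976), 1–22.

[21] R. Takhanov, *A dichotomy theorem for the general minimum cost homomorphism problem*, Proc. STACS (2010), 657–668.

[22] J. Thapper and S. Živný, *The power of Sherali–Adams relaxations for general-valued CSPs*, SIAM J. Comput. **46** (2017), 1241–1279.

## APPENDIX

### Appendix 1: Proof of Lemma 6

The linear programming argument is that of Thapper and Živný [22]. The two arguments about majority operations come from [1] and [9].

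A *polymorphism* is a map $f:D^3\to D$ that, applied coordinatewise to three tuples of any $R\in\Gamma$, gives a tuple of $R$. The polymorphisms are the solutions of a $\Gamma$-system whose variables are the elements of $D^3$. Represent each by the $0/1$ vector that records whether $f(\tau)=a$, for $\tau\in D^3$ and $a\in D$.

In the convex hull of these vectors, take the smallest face containing the average of the three coordinate maps. Let $F$ be the set of polymorphisms on this face. It is definable and contains the coordinate maps. The average lies in the relative interior of the face, so it is the mean of a distribution $\omega$ with support $F$. Thus, if $f$ is drawn from $\omega$, then $f(a,b,c)$ is distributed as a uniformly chosen entry of $(a,b,c)$.

For any two triples that each have a repeated entry, some coordinate map returns the repeated entry on both. Apply Lemma 5 to the projection of $F$ onto all such triples. It shows that $F$ contains a *majority operation* $f^*$:
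$$f^*(a,a,b)=f^*(a,b,a)=f^*(b,a,a)=a.$$

Now consider a $\Gamma$-system with a separable cost. Call a partial assignment *admissible* if, on any one or two assigned positions of any constraint, it agrees with some tuple of that constraint's relation. Polymorphisms preserve admissibility. By Lemma 5, a full assignment is feasible exactly when it is admissible.

Form a linear program with a probability distribution $\lambda_T$ on the admissible assignments of each set $T$ of at most three variables. Require consistent marginals, and minimize the expected cost. If this program is infeasible, so is the system. Otherwise, compute an optimal $\lambda$ with maximal support, by maximizing each coordinate over the optimal face and averaging. Let $R_T$ be the support of $\lambda_T$.

Draw three assignments from $\lambda_T$ and an operation from $\omega$, all independently, and apply the operation. The resulting distributions are feasible and have the same one-variable marginals. They are therefore optimal. By maximality, each $R_T$ is closed under $f^*$.

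Call an assignment on a set $Z$ *consistent* if its restriction to every $T\subseteq Z$ with $|T|\le2$ lies in $R_T$. We show by induction on $|Z|$ that it extends consistently to any new variable $v$. For $|Z|\le2$, this follows from the marginal constraints. Otherwise, omit three different variables of $Z$ in turn, obtaining values $d_1,d_2,d_3$ for $v$. For each $w\in Z$, at least two of the pairs $(x_w,d_i)$ lie in $R_{\{w,v\}}$, and the remaining $d_i$ occurs in some pair of this relation. Hence $f^*(d_1,d_2,d_3)$ is a consistent value for $v$.

We can thus build a consistent full assignment $x$ greedily. For $|T|=3$, extend each of the three pairs of $x_T$ to a member of $R_T$ and apply $f^*$. This shows that $x_T\in R_T$. The $0/1$ point $\chi$ representing $x$ is therefore feasible for the program, and its support lies within that of $\lambda$. So $\lambda+\eta(\lambda-\chi)$ is feasible for small $\eta>0$. Since $\lambda$ is optimal, $x$ costs no more than $\lambda$, and $x$ is optimal. □

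### Appendix 2: Deciding the type of a language

The set $F$ above can be computed for any $\Gamma$ by linear programming. Its members preserve every definable relation. Indeed, applying an operation drawn from $\omega$ to three minimizers gives a feasible solution whose expected cost is the minimum.

A majority operation does not preserve ONE. Together with Appendix 1, this shows that $\Gamma$ has type III exactly when $F$ contains no majority operation.

Among the remaining languages, $\Gamma$ has type I exactly when some $f\in F$ satisfies $f(a,b,b)=f(b,b,a)=a$ for all $a,b$. Such an operation does not preserve IMP, which proves one direction. Conversely, let $\Gamma$ have type I. On two triples $(a,b,b)$ and $(c,c,d)$, the coordinate maps take the values $(a,c)$, $(b,c)$ and $(b,d)$. By rectangularity, some member of $F$ takes the values $(a,d)$. On two triples of the same form, a coordinate map already takes the required values. By 2-decomposability, $F$ contains the required operation.
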